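\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Large deviations and exact strong laws for long memory partial sums, their counting and Vervaat processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Let $Y_j=G(X_j)$, where the stationary Gaussian sequence $X_j$ has a spectral density and covariances asymptotic to $Lk^{-\alpha}$, $0<\alpha<1$, and $G$ is any square integrable function, of Hermite rank $m$. We prove a functional large deviation principle with speed $n^\alpha$ for the partial sums, and a functional Erd\H os--R\'enyi law for windows of order $(\log T)^{1/\alpha}$. For every $m$, each holds, with continuous limit paths, if and only if $\E\exp(\lambda|Y_0|^\alpha)<\infty$ for all $\lambda$. For $m\alpha<1$ and monotone scales we also obtain the moderate deviations and the Cs\"org\H o--R\'ev\'esz increment laws, again under necessary and sufficient tail conditions. For $m\alpha<1$ and $Y_j\ge0$ we then prove Kiefer's law for sums and renewals under a necessary and sufficient moment condition, and find under that condition the exact almost sure size of the Vervaat error.
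\end{quotation}

\section{Introduction}

Let $\{X_j,\,j\in\mathbb Z\}$ be a centered stationary Gaussian sequence of unit variance that has a spectral density and satisfies
\begin{equation}\label{cov}
\rho_k:=\E X_0X_k\sim Lk^{-\alpha},\qquad k\to\infty,
\end{equation}
with constants $L>0$ and $0<\alpha<1$. Nothing is asked of the spectral density beyond its existence. Normalized Gaussian moving averages with weights $\psi_k\sim k^{-(1+\alpha)/2}$ are the standard example. Let $Y_j=G(X_j)$, where $G$ is a Borel function with $\E Y_0=\mu$ and $0<\Var\,Y_0<\infty$. These assumptions are in force throughout.

With the Hermite polynomials $H_q$, put $J_q=\E(Y_0-\mu)H_q(X_0)$. The Hermite rank $m$ is the least $q$ with $J_q\ne0$, and we write $H=1-m\alpha/2$. Define
$$
S(t)=\sum_{j=1}^{[t]}Y_j,\qquad \bar S(t)=S(t)-\mu t,\qquad M(T)=\sup_{0\le t\le T}|\bar S(t)|.
$$
If $m\alpha<1$, then by Dobrushin and Major \cite{DM} and Taqqu \cite{T79},
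\begin{equation}\label{DMT}
\frac{\bar S(T\,\cdot)}{\sigma_mT^H}\Rightarrow W_{m,H},\qquad
\sigma_m^2=\frac{2J_m^2L^m}{m!\,(1-m\alpha)(2-m\alpha)},
\end{equation}
where $W_{m,H}$ is the standard Hermite process. It is a fractional Brownian motion for $m=1$ and a Rosenblatt process for $m=2$. We study the unusually large increments of $S$, which (\ref{DMT}) does not describe, and their effect on the inverse of $S$.

\subsection{Sums and renewals}

For $\mu>0$, the counting process, the Bahadur--Kiefer type process and the Vervaat process of the sums are
$$
N(t)=\inf\{s\ge1:S(s)>t\},\quad Q(t)=S(t)+\mu N(\mu t)-2\mu t,\quad Z(t)=\mu\int_0^tQ(s)\,ds .
$$
For i.i.d.\ summands with variance $\sigma^2$ and four moments, Deheuvels and Mason \cite{DeM} proved a counterpart of Kiefer's theorem \cite{Kie} on sample quantiles. It can be written as
\begin{equation}\label{iid}
\lim_{T\to\infty}\frac{\sup_{0\le t\le T}|Q(t)|}{(M(T)/\mu)^{1/2}(\log T)^{1/2}}=\sigma\quad\mbox{a.s.}
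\end{equation}
The corresponding $\limsup$ is due to Horv\'ath \cite{Hor}. See \cite{DS} for summands without a fourth moment, and \cite{CCRS} for the Vervaat error $Z-\bar S^2/2$.

Under long memory these processes were studied by Cs\'aki, Cs\"org\H o and Kulik \cite{CCK}. For $m=1$ they approximate $S$ and $N$ by one fractional Brownian motion, and $Z$ by its square. They ask what happens for $m=2$, and point to the path behaviour of the non-Gaussian limit as the obstacle. Cs\'aki and Cs\"org\H o \cite{CC} derived from these approximations a $\limsup$ result and a pointwise limit distribution for $Q$, when $m=1$ and $\alpha<2-\sqrt2$.

Theorem \ref{T3} below gives the analogue of (\ref{iid}) for all $m$ and $\alpha$ with $m\alpha<1$. The place of the fourth moment is taken by a moment of order $1/H^2$ with a logarithmic correction. For nonnegative summands this condition is also necessary, and it yields an exact law for the Vervaat error as well.

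\subsection{Increments and large deviations}

The size of $Q$ is determined by the largest increments of $\bar S$ over windows of length about $T^H$. For i.i.d.\ summands, increments are understood on all scales. The Erd\H os--R\'enyi law \cite{ER}, \cite{De} treats windows of order $\log T$ through Cram\'er's theorem. The laws of Cs\"org\H o and R\'ev\'esz \cite{CR} treat longer ones. In the present setting, \cite{CCK} transfers Ortega's theorem \cite{Or} on Gaussian increments to $S$ and $N$. This requires $m=1$ and windows longer than a certain power of $T$, whose exponent exceeds $1/2$.

We work directly with the sums and reach the Erd\H os--R\'enyi scale, which turns out to be $(\log T)^{1/\alpha}$. Unless $Y_0$ has heavy tails, the cheapest way to change $S(n)/n$ is to add a slowly changing profile $h(j/n)$ to the $X_j$. The cost is of order $n^\alpha$, and the summands respond through the function
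\begin{equation}\label{Gamma}
\Gamma(y)=\E G(X_0+y)-\mu=\sum_{q\ge m}\frac{J_q}{q!}\,y^q .
\end{equation}
Large deviations depend on all of $\Gamma$, and moderate ones, for $m\alpha<1$, on its first term only.

This mechanism was identified by Bolthausen and Deuschel \cite{BD} for the empirical field of the lattice free field, hence for bounded continuous observables. Other close results are the large deviations of a fixed Wiener chaos, due to Borell and Ledoux (see \cite{Le}), the laws of the iterated logarithm of Taqqu \cite{T77} and Mori and Oodaira \cite{MO}, and the large deviations of long memory linear processes \cite{GS}. We know of no earlier large deviation principle or Erd\H os--R\'enyi law for a general $G$ under (\ref{cov}), and of no analogue of (\ref{iid}).

Our main tool is a reduction principle with exponentially small error probability, Lemma \ref{red}. Its proof borrows the isoperimetric argument that Borell and Ledoux use for polynomials. That argument does not apply to a function that is merely measurable. We therefore first split off from $X$ a component with bounded spectral density. This component smooths $G$, and a decoupling inequality lets us treat it almost as independent noise.

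Section \ref{s21} states the three theorems and Section \ref{s22} lists their consequences. Section \ref{s31} proves the reduction principle and the deviation theorem. Sections \ref{s32} and \ref{s33} treat the increments and the processes $Q$ and $Z$, respectively.

\section{Results}

\subsection{Statements of results}\label{s21}

We write $\|\cdot\|$ for the sup-norm on $[0,1]$, $\|\cdot\|_q$ for the norm of $L^q[0,1]$, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$. The operator $Rg(s)=\int_0^1|s-t|^{-\alpha}g(t)\,dt$ is compact and positive definite on $L^2[0,1]$. Put
$$
\B=\{h\in L^2[0,1]:\ \langle h,g\rangle^2\le\langle Rg,g\rangle\ \mbox{ for all } g\in L^2[0,1]\}.
$$
This is the image of the unit ball under $R^{1/2}$. Let $\|h\|_R=\inf\{c>0:h\in c\B\}$. For $\tau\ge0$ define
$$
F_\tau(h)(s)=\int_0^s\Gamma_\tau(h(u))\,du,\qquad
\Gamma_\tau(y)=\begin{cases}\tau^{-m}\Gamma(\tau y),&\tau>0,\\ J_my^m/m!,&\tau=0,\end{cases}
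$$
and $\K_\tau=F_\tau(\B)$. The following conditions will be used.
\begin{itemize}
\item[(i)] $\mu>0$.
\item[(ii)] $P(Y_0\ge0)=1$.
\item[(iii)] $\E\exp(\lambda|Y_0|^\alpha)<\infty$ for every $\lambda>0$.
\item[(iv)] $\E\big\{|Y_0|^{1/H^2}(\log(e+|Y_0|))^{-m/(2H^2)}\big\}<\infty$.
\end{itemize}

To a window length $a$ and a level $r$ we attach the height of the profile and the size of the resulting deviation,
$$
\tau(a,r)=rL^{1/2}a^{-\alpha/2},\qquad x(a,r)=a\,\tau(a,r)^m=L^{m/2}r^ma^H .
$$
For a family of such pairs we distinguish the large and the moderate regime.
\begin{itemize}
\item[(L)] $\tau(a,r)$ converges to some $\tau\in(0,\infty)$. The rank $m$ is arbitrary.
\item[(M)] $\tau(a,r)$ decreases to $\tau=0$, and $m\alpha<1$.
\end{itemize}
All monotonicity assumptions need only hold eventually. In regime (M), and in regime (L) under (iii), $\K_\tau$ is a compact subset of $C[0,1]$; see Lemma \ref{prof}.

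\begin{thm}\label{T1}
Let $r_n\uparrow\infty$, let the pairs $(n,r_n)$ be in regime {\rm (L)} or {\rm (M)}, and put $x_n=x(n,r_n)$. The following statements are equivalent.
\begin{itemize}
\item[{\rm (a)}] For every $\eps>0$, $\ r_n^{-2}\log\big(nP(|Y_0|>\eps x_n)\big)\to-\infty$.
\item[{\rm (b)}] The processes $\bar S(n\,\cdot)/x_n$ satisfy a large deviation principle in $(D[0,1],\|\cdot\|)$, with speed $r_n^2$ and a rate function whose level sets are compact subsets of $C[0,1]$.
\end{itemize}
The rate function is then
$$
I_\tau(g)=\inf\{\tfrac12\|h\|_R^2:\ F_\tau(h)=g\}.
$$
In regime {\rm (L)}, statement {\rm (a)} is equivalent to {\rm (iii)}.
\end{thm}

Condition (a) has the same form as the criterion for moderate deviations of i.i.d.\ sums in \cite{EL}. Next, put $\Delta_{t,a}(s)=\bar S(t+as)-\bar S(t)$, $0\le s\le1$.

\begin{thm}\label{T2}
Let $a_T>0$ and $T/a_T$ be nondecreasing, with $\log(T/a_T)/\log\log T\to\infty$. Put $r_T=(2\log(T/a_T))^{1/2}$ and $x_T=x(a_T,r_T)$, and let the pairs $(a_T,r_T)$ be in regime {\rm (L)} or {\rm (M)}. If
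\begin{equation}\label{series}
\sum_nP(|Y_0|>\eps x_n)<\infty\quad\mbox{for every }\eps>0,
\end{equation}
then for every $\lambda>0$, as $T\to\infty$,
\begin{equation}\label{cloud}
\{\Delta_{t,a_T}/x_T:\ 0\le t\le\lambda T\}\longrightarrow\K_\tau\quad\mbox{a.s.}
\end{equation}
in the Hausdorff distance of the sup-norm. Conversely, if these sets converge a.s.\ to a compact subset of $C[0,1]$ for $\lambda=1$, then {\rm (\ref{series})} holds. In regime {\rm (L)}, condition {\rm (\ref{series})} is equivalent to {\rm (iii)}.
\end{thm}

For $m\alpha<1$ and $i=0,1$ define the positive finite constants
$$
\kappa_i=\sup_{h\in\B}\Big|\int_0^1s^ih^m(s)\,ds\Big|,\qquad
c_i=\frac{|J_m|}{m!}\,(m\alpha L)^{m/2}\kappa_i .
$$
For $m=1$ direct integration gives $c_0=\sigma_1\alpha^{1/2}$ and $c_1=c_0(4-\alpha)^{-1/2}$. For $m=2$, $\kappa_0$ is the largest eigenvalue of $R$.

\begin{thm}\label{T3}
Let $m\alpha<1$. Under {\rm (i)} and {\rm (iv)},
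\begin{equation}\label{kiefer}
\lim_{T\to\infty}\frac{\sup_{0\le t\le T}|Q(t)|}{(M(T)/\mu)^H(\log T)^{m/2}}=c_0\quad\mbox{a.s.}
\end{equation}
Under {\rm (ii)} and {\rm (iv)} we also have
\begin{equation}\label{vervaat}
\lim_{T\to\infty}\frac{\sup_{0\le t\le T}|Z(t)-\frac12\bar S^2(t)|}{(M(T)/\mu)^{1+H}(\log T)^{m/2}}=\mu c_1\quad\mbox{a.s.}
\end{equation}
If {\rm (ii)} holds and {\rm (iv)} fails, then the ratio in {\rm (\ref{kiefer})} has infinite $\limsup$ with positive probability.
\end{thm}

\subsection{Consequences of Theorems \ref{T1}--\ref{T3}}\label{s22}

Evaluating the paths at $s=1$ in regime (L) gives long memory versions of the theorems of Cram\'er and of Erd\H os and R\'enyi.

\begin{cor}\label{C1}
Assume {\rm (iii)}. For any Hermite rank, $S(n)/n$ satisfies the large deviation principle with speed $n^\alpha/L$ and rate function
$$
I(y)=\inf\Big\{\tfrac12\|h\|_R^2:\ \int_0^1\E G(X_0+h(s))\,ds=y\Big\}.
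$$
For $c>0$ and $a_T=(c\log T)^{1/\alpha}$,
$$
\lim_{T\to\infty}\ \sup_{0\le t\le T}\frac{S(t+a_T)-S(t)}{a_T}=\max\{y:I(y)\le L/c\}\quad\mbox{a.s.}
$$
\end{cor}

When $m\alpha>1$ the sums obey the central limit theorem with norming $\sqrt n$ \cite{BM}. Even so, and even for bounded $G$, they admit no Wiener approximation at the Koml\'os--Major--Tusn\'ady rate $\log T$.

\begin{cor}\label{C2}
Assume {\rm (iii)}. For every Wiener process $W$ on the same probability space and every $\sigma\ge0$,
$$
\liminf_{T\to\infty}\,(\log T)^{-1/\alpha}\sup_{0\le t\le T}|\bar S(t)-\sigma W(t)|>0\quad\mbox{a.s.}
$$
\end{cor}

In the moderate regime the sums and their counting process have increments of the same size.

\begin{cor}\label{C3}
Assume the conditions of Theorem {\rm\ref{T2}} in regime {\rm (M)}, including {\rm (\ref{series})}. Then
$$
\lim_{T\to\infty}\frac{\sup_{0\le t\le T}\sup_{0\le s\le a_T}|S(t+s)-S(t)-\mu s|}{a_T^H\,(2L\log(T/a_T))^{m/2}}=\frac{|J_m|}{m!}\,\kappa_0\quad\mbox{a.s.}
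$$
Under {\rm (i)} the same holds with $\mu N(\mu\,\cdot)$ in place of $S(\cdot)$.
\end{cor}

Corollaries \ref{C2} and \ref{C3} are proved at the end of Section \ref{s32}. The next one follows at once from Theorem \ref{T3} and (\ref{DMT}).

\begin{cor}
If $m\alpha<1$ and {\rm (ii)} and {\rm (iv)} hold, then, jointly in distribution,
$$
\frac{\sup_{t\le T}|Q(t)|}{T^{H^2}(\log T)^{m/2}}\Rightarrow c_0\Big(\frac{\sigma_m\|W_{m,H}\|}{\mu}\Big)^{H},\qquad
\frac{\sup_{t\le T}|Z(t)-\frac12\bar S^2(t)|}{T^{H+H^2}(\log T)^{m/2}}\Rightarrow\mu c_1\Big(\frac{\sigma_m\|W_{m,H}\|}{\mu}\Big)^{1+H}.
$$
\end{cor}

\begin{rem}{\rm
For $m=1$ the exponents $H^2$ and $H+H^2$ appear in the upper bounds of \cite{CCK}. Finite variance implies (iv) when $m\alpha\le2-\sqrt2$, and beyond that point (iv) is a real restriction. The threshold $2-\sqrt2$ of \cite{CC} is therefore intrinsic to (\ref{kiefer}) when only two moments are assumed.}
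\end{rem}

\begin{rem}{\rm
For $m=1$, (\ref{kiefer}) and the law of the iterated logarithm for $M(T)$ (see \cite{T77}, \cite{CCK}) give
$$
\limsup_{T\to\infty}\frac{\sup_{t\le T}|Q(t)|}{T^{H^2}(\log T)^{1/2}(\log\log T)^{H/2}}=\alpha^{1/2}2^{H/2}\sigma_1^{1+H}\mu^{-H}\quad\mbox{a.s.}
$$
Theorem 3.2 in the arXiv version of \cite{CC} has $2^{1/2}$ in place of $\alpha^{1/2}$. The difference arises because $\log(T/a_T)\sim(\alpha/2)\log T$ is replaced there by $\log T$. The formal choice $\alpha=1$ in our formula returns the factor $2^{1/4}$ of the i.i.d.\ case.}
\end{rem}

\begin{rem}{\rm
We do not treat moderate deviations for $m\alpha\ge1$, a nonconstant slowly varying factor in (\ref{cov}), or sequences without a spectral density.}
\end{rem}

\section{Proofs}

Put $p=2/\alpha$. Constants $C$ and $c$ may change from line to line. We use four known inequalities.

\medskip\noindent{\it Decoupling} (\cite[Theorem 1]{CDP}; see also \cite{KLS}). Let $V_1,\dots,V_k$ be jointly Gaussian centered vectors whose joint covariance matrix is at most $\Lambda$ times its block diagonal part. Then, for Borel functions $g_i\ge0$,
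\begin{equation}\label{dec}
\E\prod_ig_i(V_i)\le\prod_i\big(\E g_i(V_i)^\Lambda\big)^{1/\Lambda}.
\end{equation}

\noindent{\it Isoperimetry} \cite{Bo}. If $V$ is a centered Gaussian vector with covariance matrix $\Sigma$, and $A$ is closed with $P(V\in A)\ge1/2$, then
\begin{equation}\label{iso}
P\big(V\notin A+\{\Sigma^{1/2}u:|u|\le t\}\big)\le e^{-t^2/2}.
\end{equation}

\noindent{\it Hardy--Littlewood--Sobolev} \cite[Theorem 4.3]{LL}. We have
\begin{equation}\label{HLS}
\langle R|g|,|g|\rangle\le C\|g\|^2_{p/(p-1)} .
\end{equation}

\noindent{\it Bisection.} Let $\zeta_j$ take values in a Hilbert space, and suppose that $\E|\sum_{j\in I}\zeta_j|^2\le C|I|^{2\theta}$ for all intervals $I$, with $\theta>1/2$. Splitting $[1,k]$ into dyadic intervals gives
\begin{equation}\label{bis}
\E\max_{k\le n}\Big|\sum_{j\le k}\zeta_j\Big|^2\le C'n^{2\theta}.
\end{equation}

When $m\alpha<1$ we fix $H'\in(1/2,H)$ with $2H'>2-(m+1)\alpha$. Then
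\begin{equation}\label{sums}
\sum_{i,j\le k}|\rho_{i-j}|^m\le Ck^{2H},\qquad \sum_{i,j\le k}|\rho_{i-j}|^{m+1}\le Ck^{2H'}.
\end{equation}
Finally, $\E g(y+X_0)=\E g(X_0)e^{yX_0-y^2/2}$. By H\"older's inequality, for $g\ge0$ and $\eta>0$,
\begin{equation}\label{shift}
\E g(y+X_0)\le e^{y^2/(2\eta)}\big(\E g(X_0)^{1+\eta}\big)^{1/(1+\eta)} .
\end{equation}

\subsection{Preliminary results and proof of Theorem \ref{T1}}\label{s31}

We identify $v\in\mathbb R^n$ with the step function $v(s)=v_{\lceil ns\rceil}$ on $(0,1]$, and write $X$ for $(X_1,\dots,X_n)$. Let $R_n$ be the covariance operator of $X/\tau(n,1)$ in $L^2[0,1]$, and define $\B_n$ like $\B$, with $R_n$ in place of $R$. Let $\Pi_d$ be the operator that averages over each of $d$ equal subintervals of $[0,1]$. Put $V=\Pi_dX/\tau(n,1)$, a $d$-dimensional Gaussian vector.

\begin{lem}\label{prof}
\begin{itemize}
\item[{\rm (a)}] The sets $\B$ and $\B_n$ are bounded in $L^p$, uniformly in $n$.
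\item[{\rm (b)}] Both $\sup_{v\in\B}\|v-\Pi_dv\|_2$ and $\limsup_n\sup_{v\in\B_n}\|v-\Pi_dv\|_2$ tend to $0$ as $d\to\infty$.
\item[{\rm (c)}] Fix $d$, $c>0$, $h$ with $\|h\|_R<\infty$, and a neighbourhood $O$ of $\Pi_dh$. As $n,r\to\infty$,
$$
P(V/r\notin c\,\Pi_d\B)\le e^{-(c^2/2+o(1))r^2},\qquad P(V/r\in O)\ge e^{-(\|h\|_R^2/2+o(1))r^2}.
$$
\item[{\rm (d)}] If $g$ is continuous and $g(y)=o(|y|^p)$ as $|y|\to\infty$, then $v\mapsto g(v)\in L^1$ is uniformly continuous for the $L^2$ distance on every bounded subset of $L^p$.
\item[{\rm (e)}] Under {\rm (iii)}, $\E|G(y+X_0)|=o(|y|^p)$ as $|y|\to\infty$.
\end{itemize}
\end{lem}

\proof The kernel of $R_n$ is $L^{-1}n^\alpha\rho_{\lceil ns\rceil-\lceil nt\rceil}$. Its modulus is at most $C|s-t|^{-\alpha}$, so (\ref{HLS}) and duality give (a). It converges to $|s-t|^{-\alpha}$ uniformly away from the diagonal, so $R_n\to R$ in operator norm by Schur's test. On $\B_n$, $\|v-\Pi_dv\|_2^2$ is at most the norm of $(I-\Pi_d)R_n(I-\Pi_d)$, and likewise on $\B$. Since $R$ is compact, (b) follows.

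The covariance of $V$ converges to $\Pi_dR\Pi_d$. This operator is nondegenerate on the range of $\Pi_d$, and its unit ellipsoid is $\Pi_d\B$. Hence (c) follows from the form of the Gaussian density. For (d), given $\delta>0$, write $g$ as a Lipschitz function plus a function bounded by $\delta(1+|y|^p)$.

For (e), (\ref{shift}) gives $\E\exp(\lambda|G(y+X_0)|^\alpha)\le C_\lambda e^{y^2/2}$. So $\lambda|G(y+X_0)|^\alpha$ exceeds $y^2/2+\log C_\lambda+u$ with probability at most $e^{-u}$. It follows that $\E|G(y+X_0)|\le C\lambda^{-1/\alpha}|y|^p+C'_\lambda$, and $\lambda$ is arbitrary. \qed

If $m\alpha<1$, then $m+1<p$. So (d) applies to $\Gamma_0$ when $m\alpha<1$, and to $\Gamma_\tau$, $\tau>0$, under (iii). By (b), $\B$ is compact in $L^2$. In both cases, therefore, $F_\tau(c\B)$ is compact in $C[0,1]$ for every $c$, and
\begin{equation}\label{proj}
\lim_{d\to\infty}\ \sup_{h\in c\B}\|F_\tau(\Pi_dh)-F_\tau(h)\|=0 .
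\end{equation}

Consider a sequence of pairs $(n,r)$ with integer $n$, and write $x=x(n,r)$. We call the sequence {\it admissible} if $n\to\infty$, $r\to\infty$ and $\tau(n,r)\to\tau<\infty$, if $m\alpha<1$ in case $\tau=0$, and if there is $\gamma>0$ such that, along the sequence,
\begin{equation}\label{T}
\sup\ \E\exp\big\{\gamma r^2\min(1,|Y_0|/(\eps x))^\alpha\big\}<\infty\quad\mbox{for every }\eps>0 .
\end{equation}
We shall use the identity
\begin{equation}\label{ratio}
r^2/x(a,r)^\alpha=L^{-1}\tau(a,r)^{2-m\alpha}.
\end{equation}

\begin{lem}\label{adm}
\begin{itemize}
\item[{\rm (a)}] If $\tau>0$, then {\rm (\ref{T})} is equivalent to {\rm (iii)}.
\item[{\rm (b)}] If $m\alpha<1$ and $r^2=O(\log n)$, then {\rm (\ref{T})} holds.
\item[{\rm (c)}] Let $(a_k,r_k)$ be in regime {\rm (M)}, with $x_k=x(a_k,r_k)\uparrow\infty$ and $x_{k+1}\le2x_k$. Suppose that for every $\eps>0$ we have $P(|Y_0|>\eps x_k)\le e^{-r_k^2/2}$ eventually. Then {\rm (\ref{T})} holds for $(r_k,x_k)$.
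\end{itemize}
\end{lem}

\proof Part (a) follows from (\ref{ratio}) and Fatou's lemma. For (b), split the expectation at $|Y_0|=(\eps x)^{1/2}$. It is at most $\exp(\gamma r^2(\eps x)^{-\alpha/2})+e^{\gamma r^2}\E Y_0^2/(\eps x)$. This is bounded for small $\gamma$, since $x\ge\sqrt n$ eventually.

For (c), note that $r_k^2/x_k^\alpha$ is nonincreasing by (\ref{ratio}). If $j_0(\eps)\le j<k$ and $\eps x_j\le y\le\eps x_{j+1}$, then
$$
P(|Y_0|>y)\le e^{-r_j^2/2}\le\exp\{-\tfrac14r_k^2(y/(\eps x_k))^\alpha\}.
$$
For $y\le\eps x_{j_0}$ the last exponent is bounded. So (\ref{T}) holds with $\gamma=1/8$. \qed

The reduction principle says that, in the absence of a single large summand, the path of the sums is essentially a function of finitely many averages of $X$.

\begin{lem}\label{red}
Let $(n,r)$ run through an admissible sequence, and let $\delta,K>0$. There are $\eps>0$ and $d_0$ such that for each $d\ge d_0$, eventually,
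$$
P\Big(\big\|\bar S(n\,\cdot)/x-F_\tau(V/r)\big\|>\delta,\ \max_{j\le n}|Y_j|\le\eps x\Big)\le e^{-Kr^2}.
$$
\end{lem}

\proof It suffices to obtain a fixed multiple of $\delta$ in place of $\delta$. Write $\hat\tau=\tau(n,r)$. We have $x\le Cn$ and
$$
x^2/(nr^2)=Ln^{1-\alpha}\hat\tau^{2m-2}=L^mr^{2m-2}n^{1-m\alpha}.
$$
Hence, whether $\tau>0$ or $\tau=0$, there is $\eta\in(0,1/2)$ such that eventually
\begin{equation}\label{room}
nr^2/x^2\le n^{-5\eta}.
\end{equation}
Put $\phi(z)=e^{4z^2/\eta}$. Let $q=p/(p-m-1)$ if $\tau=0$, and $q=1$ if $\tau>0$.

\medskip\noindent{\it Step 0. Splitting the sequence.}
Let $f$ be the spectral density, normalized to have mean $1$ over $[-\pi,\pi]$. We may assume that $X_j=X'_j+\xi_j$, with independent stationary Gaussian sequences whose spectral densities are $(f-\Lambda/2)_+$ and $\min(f,\Lambda/2)$. As $\Lambda\to\infty$, $\beta^2:=\Var\,X'_0\to0$. Fix $\Lambda$ so large that $\E\phi(X'_0)^q<\infty$. Then $\beta^2<1/16$, and (\ref{dec}) applies to the $\xi_j$ with this $\Lambda$. The covariances $\rho'_k$ of $X'$ satisfy $\sum_k(\rho_k-\rho'_k)^2<\infty$.

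The density of $\xi_0$ is at most $\sqrt2$ times that of $X_0$. So (\ref{shift}) also bounds $\E g(y+\xi_0)$, up to a factor $\sqrt2$. Put $\tilde G(y)=\E G(y+\xi_0)-\mu$. Differentiate the Gaussian density, and apply H\"older's inequality with exponents $3/2$ and $3$ and then (\ref{shift}) with parameter $1/3$. This gives the first of the relations
\begin{equation}\label{smooth}
|\tilde G^{(i)}(y)|\le C_ie^{y^2},\qquad \E\tilde G^{(i)}(X'_0)=J_i\qquad(i\ge0).
\end{equation}
The second follows from $\E\tilde G(X'_0+y)=\Gamma(y)$.

Let $A$ be the set of $z\in\mathbb R^n$ that satisfy
\begin{equation}\label{typ}
\sum_{j\le n}\phi(z_j)^q\le Cn,\qquad \|\Pi_dz\|\le\hat\tau/\sqrt r,
\end{equation}
and one more closed condition, specified in Step 3. The coordinates of $\Pi_dX'$ have standard deviation $O(\hat\tau/r)$. With $C$ large, each of the three conditions will therefore eventually fail for $X'$ with probability at most $1/6$.

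Put $K_1=(2K+2)^{1/2}$. Let $e_1,\dots,e_n$ be the rows of the square root of the matrix $(\rho'_{i-j})_{i,j\le n}$. By (\ref{iso}), outside an event of probability $e^{-(K+1)r^2}$, the vector $X'$ takes a value
$$
y=z+h,\qquad z\in A,\qquad h_j=e_j\cdot u,\qquad |u|\le K_1r .
$$
Fix such a value and such a representation. Let $P'$ and $\E'$ refer to the conditional law given $X'=y$. The covariance matrix of $X'$ is at most that of $X$, so $v:=h/\hat\tau\in K_1\B_n$. By Lemma \ref{prof}(a),
\begin{equation}\label{hp}
\|h\|_p\le C\hat\tau,\qquad\mbox{that is,}\qquad\sum_{j\le n}|h_j|^p\le Cr^p .
\end{equation}
Put $b=\eps x$ and $D=\{j\le n:|h_j|>u_0+|z_j|\}$. We shall choose first $\eps$ small and then $u_0\ge1$ large. Note that $|D|\le Cr^p/u_0^p$, and that $r^p\le Cx$ by (\ref{ratio}).

\medskip\noindent{\it Step 1. The sites in $D$.}
Let $U_j=r^2\min(1,|Y_j|/b)^\alpha$. For $j\in D$ we have $|y_j|\le2|h_j|$. By (\ref{shift}) and (\ref{T}),
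$$
\E'e^{\gamma U_j/2}\le C_\eps e^{2h_j^2}\le e^{3h_j^2},
$$
once $u_0$ is large in terms of $\eps$. So $U'_j=(U_j-6h_j^2/\gamma)_+$ satisfies $\E'e^{\gamma U'_j/2}\le2$. Put $U''_j=r^2(U'_j/r^2)^{1/\alpha}$. Since $U'_j\le r^2$, we have $U''_j\le U'_j$, and therefore
$$
\E'e^{\gamma U''_j/4}\le1+\tfrac\gamma4\,r^{2-p}\,\E'(U'_j)^{1/\alpha}e^{\gamma U'_j/4}\le1+Cr^{2-p}.
$$
By (\ref{dec}), $\E'\exp\{\frac\gamma{4\Lambda}\sum_DU''_j\}\le e^{Cr^2}$. Hence $\sum_DU''_j\le Cr^2$ outside a set of $P'$-probability $e^{-(K+1)r^2}$. Then, by (\ref{hp}),
$$
\sum_{j\in D}\min(|Y_j|,b)=b\sum_{j\in D}(U_j/r^2)^{1/\alpha}\le Cb\sum_{j\in D}\big(|h_j|^p/r^p+U''_j/r^2\big)\le C\eps x .
$$
The last constant depends on neither $\eps$ nor $u_0$. We require $C\eps\le\delta$. For large $u_0$ we also have $|\mu||D|\le\delta x$.

\medskip\noindent{\it Step 2. Concentration outside $D$.}
Put $\theta=\Lambda(K+2)r^2/(\delta x)$ and $b_1=x/\log n$. For $j\notin D$ we have $|y_j|\le u_0+2|z_j|$, so that $e^{y_j^2/(2\eta)}\le C\phi(z_j)$. From now on constants may depend on $\eps$ and $u_0$. We claim that for $j\notin D$,
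\begin{equation}\label{two}
\E'\big[Y_j^2e^{\theta|Y_j|};|Y_j|\le b\big]\le Cn^{4\eta}\phi(z_j),\qquad
\E'\big[|Y_j|;|Y_j|>b_1\big]\le Cn^{2\eta}\phi(z_j)/b_1 .
\end{equation}
By (\ref{shift}), it suffices to bound the unconditional $L^{1+\eta}(P)$ norms of the two integrands. The second is at most $Cb_1^{-1+2\eta}$, because $\E Y_0^2<\infty$. For the first, use H\"older's inequality with $1/(1+\eta)=1/(1+2\eta)+1/q'$. The $L^{1+2\eta}(P)$ norm of $Y_0^21\{|Y_0|\le b\}$ is at most $Cb^{4\eta}$. On $\{|Y_0|\le b\}$ we have $\theta|Y_0|\le\Lambda(K+2)(\eps/\delta)U_0$. So the exponential factor has bounded $L^{q'}(P)$ norm by (\ref{T}), provided $q'\Lambda(K+2)\eps\le\gamma\delta$. This is our last requirement on $\eps$, and (\ref{two}) is proved.

Let $Y''_j=|Y_j|1\{b_1<|Y_j|\le b\}$. By (\ref{two}), (\ref{typ}) and (\ref{room}),
$$
\sum_{j\notin D}\log\E'e^{\theta Y''_j}\le\theta\sum_{j\notin D}\E'Y''_je^{\theta Y''_j}\le C\theta n^{1+4\eta}/b_1=o(r^2).
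$$
Now (\ref{dec}) and Markov's inequality give $P'(\sum_{j\notin D}Y''_j>\delta x)\le e^{-(K+1)r^2}$.

Let $Y'_j=Y_j1\{|Y_j|\le b_1\}$ and $\theta'=\theta+\Lambda(\log n)/(\delta x)$. Then $\theta'|Y'_j|\le\theta|Y'_j|+\Lambda/\delta$. Using $e^w\le1+w+w^2e^{|w|}$, we get
$$
\sum_{j\le k,\,j\notin D}\log\E'e^{\pm\theta'(Y'_j-\E'Y'_j)}\le C\theta'^2n^{1+4\eta}=o(r^2)
$$
uniformly in $k\le n$. By (\ref{dec}), each of the $n$ centered partial sums exceeds $\delta x$ in modulus with $P'$-probability at most $2n^{-1}e^{-(K+1)r^2}$. By (\ref{two}) and (\ref{room}), we also have $\sum_{j\notin D}|\E'Y'_j-\mu-\tilde G(y_j)|=o(x)$.

Together with Step 1 this shows the following. Outside a set of $P'$-probability $4e^{-(K+1)r^2}$, the inequality $\max_{j\le n}|Y_j|\le b$ implies
\begin{equation}\label{mid}
\max_{k\le n}\Big|\bar S(k)-\sum_{j\le k,\,j\notin D}\tilde G(y_j)\Big|\le5\delta x .
\end{equation}

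\medskip\noindent{\it Step 3. The conditional means.}
We show that eventually, uniformly in $z$ and $h$,
\begin{equation}\label{means}
\max_{k\le n}\Big|\sum_{j\le k,\,j\notin D}\tilde G(y_j)-xF_\tau(v)(k/n)\Big|\le4\delta x .
\end{equation}

Suppose first that $\tau=0$. Then $xF_0(v)(k/n)=(J_m/m!)\sum_{j\le k}h_j^m$. For every $j$,
$$
\Big|\tilde G(y_j)1\{j\notin D\}-\sum_{i=0}^m\tilde G^{(i)}(z_j)\frac{h_j^i}{i!}\Big|\le C\phi(z_j)|h_j|^{m+1}.
$$
This follows from (\ref{smooth}), by Taylor's formula if $j\notin D$ and from $|h_j|\ge1$ if $j\in D$. By H\"older's inequality, (\ref{typ}) and (\ref{hp}), the right-hand sides add up to at most $Cn\hat\tau^{m+1}=o(x)$.

Introduce the tensors $\Xi_{i,k}(z)=\sum_{j\le k}(\tilde G^{(i)}(z_j)-J_i)\,e_j^{\otimes i}$, with the Euclidean norm. Since $h_j^i=e_j^{\otimes i}\cdot u^{\otimes i}$,
$$
\Big|\sum_{j\le k}(\tilde G^{(i)}(z_j)-J_i)h_j^i\Big|\le(K_1r)^i|\Xi_{i,k}(z)| .
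$$
By (\ref{smooth}) and integration by parts, $\E\tilde G^{(i)}(X'_0)H_l(X'_0/\beta)=\beta^lJ_{i+l}$. Hence
$$
\E|\Xi_{i,k}(X')|^2=\sum_{l\ge1}\frac{J_{i+l}^2}{l!}\sum_{j,j'\le k}(\rho'_{j-j'})^{i+l},\qquad\sum_{l\ge1}\frac{J_{i+l}^2}{l!}\beta^{2l}<\infty .
$$
Only powers $i+l\ge m$ occur, and only powers $i+l\ge m+1$ if $i=m$. The first power occurs only for $m=1$, and contributes at most $J_1^2\Var\sum_{j\le k}X_j$. For the higher powers use $|\rho'_j|\le\beta^2$, (\ref{sums}) and the square summability of $\rho-\rho'$. We obtain the bound $Ck^{2H}$ for $i<m$, and $Ck^{2H'}$ for $i=m$. The same bounds hold for sums over any interval of length $k$. By (\ref{bis}), we may take as the third condition on $A$
$$
\max_{k\le n}|\Xi_{i,k}(z)|\le Cn^H\quad(i<m),\qquad\max_{k\le n}|\Xi_{m,k}(z)|\le Cn^{H'} .
$$
Since $r^{m-1}n^H+r^mn^{H'}=o(x)$ and $J_i=0$ for $i<m$, (\ref{means}) follows.

Suppose now that $\tau>0$. Then (iii) holds, so $\tilde G(y)$ and $\Gamma(y)$ are $o(|y|^p)$ by Lemma \ref{prof}(e). By (\ref{hp}), $\sum_D|\tilde G(y_j)|\le\delta x$ for large $u_0$, so we may put the sites of $D$ back. The norms $\|z\|_p$ and $\|h\|_p$ are bounded. By Lemma \ref{prof}(b) and (d), there is a fixed finite set of step functions such that eventually every $h\in K_1\hat\tau\B_n$ satisfies
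$$
\|\tilde G(z+h)-\tilde G(z+g)\|_1+\|\Gamma(h)-\Gamma(g)\|_1\le\delta\hat\tau^m
$$
for some $g$ in that set. For each such $g$, the ergodic theorem for $X'$ gives
$$
\sup_{0\le s\le1}\Big|\int_0^s\big\{\tilde G(X'(t)+g(t))-\Gamma(g(t))\big\}\,dt\Big|\to0\quad\mbox{in probability.}
$$
As the third condition on $A$ we require these finitely many suprema, with $z$ in place of $X'$, to be at most $\delta\hat\tau^m$. Finally, $\|\hat\tau^{-m}\Gamma(\hat\tau v)-\Gamma_\tau(v)\|_1\to0$ uniformly, by Lemma \ref{prof}(d). This proves (\ref{means}).

\medskip\noindent{\it Step 4. Identifying the profile.}
We have $V/r=\Pi_dv+\Pi_dz/\hat\tau+\Pi_d\xi/\hat\tau$. The second term is at most $r^{-1/2}$ by (\ref{typ}). The coordinates of the third have variance $O(r^{-2}n^{\alpha-1})$. So that term is at most $n^{(\alpha-1)/4}$ outside a set of $P'$-probability $e^{-(K+1)r^2}$. By Lemma \ref{prof}(a), (b) and (d), there is $d_0$ such that $\|F_\tau(v)-F_\tau(V/r)\|\le\delta$ for each $d\ge d_0$ and all large $n$.

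On the same event $V/r$ is bounded, for fixed $d$. Passing from the points $k/n$ to all $s\in[0,1]$ therefore costs $o(1)$. With (\ref{mid}) and (\ref{means}), the total error is at most $11\delta$. The excluded events have total probability at most $6e^{-(K+1)r^2}\le e^{-Kr^2}$. \qed

The next lemma serves for the necessity statements.

\begin{lem}\label{BC}
\begin{itemize}
\item[{\rm (a)}] For all $n$ and $y$, $P(\max_{j\le n}|Y_j|>y)\ge c\min(1,nP(|Y_0|>y))$.
\item[{\rm (b)}] Let $y_n$ be nondecreasing, with $\sum_nP(|Y_0|>y_n)=\infty$. Let $B_n$ be events with $P(B_n\mid X_n)\ge1/2$ on $\{|X_n|\le\log n\}$ for large $n$. Then $\{|Y_n|>y_n\}\cap B_n$ occurs infinitely often with positive probability.
\end{itemize}
\end{lem}

\proof If $A_i\in\sigma(X_i)$, then (\ref{dec}) gives
\begin{equation}\label{pair}
P(A_i\cap A_j)\le\big(P(A_i)P(A_j)\big)^{1/(1+|\rho_{j-i}|)} .
\end{equation}
Also $\sup_{k\ge1}|\rho_k|<1$, since $\rho_k\to0$.

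(a) Let $A_j=\{|Y_j|>y\}$ and $\pi=P(A_j)>0$. Decreasing $n$, we may assume that $n\le1/\pi$. The bound (\ref{pair}) is at most $C\pi^2$ if $|j-i|\ge(\log(1/\pi))^{1/\alpha}$, and at most $\pi^{1+c}$ for all $j\ne i$. So $\sum_{i,j\le n}P(A_i\cap A_j)\le Cn\pi$, and the second moment inequality gives (a).

(b) The sequence $\pi_n=\min(P(|Y_0|>y_n),1/n)$ is nonincreasing, and $\sum\pi_n=\infty$ by Cauchy's condensation test. Keep only the large $n$ with $\pi_n\ge n^{-2}$. For these choose $A_n\in\sigma(X_n)$ inside $\{|Y_n|>y_n\}$ with $P(A_n)=\pi_n$. Then $P(A_n\cap B_n)\ge\pi_n/4$. For $i<j$, the bound (\ref{pair}) is at most $C\pi_i\pi_j$ if $j-i\ge(\log j)^{1/\alpha}$. It is at most $\pi_ii^{-c}$ for each of the $O((\log i)^{1/\alpha})$ other values of $j$. Hence
$$
\sum_{i,j\le n}P(A_i\cap B_i\cap A_j\cap B_j)\le C\Big(\sum_{i\le n}P(A_i\cap B_i)\Big)^2
$$
for large $n$. The Kochen--Stone form of the Borel--Cantelli lemma gives (b). \qed

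\noindent{\bf Proof of Theorem \ref{T1}.}
In regime (L), $r_n^2$ is of order $n^\alpha$ and $x_n$ is of order $n$. So (a) says that $y^{-\alpha}\log P(|Y_0|>y)\to-\infty$, which is (iii).

Assume (a). The sequence $(n,r_n)$ is admissible by Lemma \ref{adm}(a) or (c). In regime (M) we use here that $x_n$ increases and $x_n/n$ decreases. By (a), the restriction on $\max|Y_j|$ may be dropped from Lemma \ref{red}. The level set $\{I_\tau\le c^2/2\}$ is the compact set $F_\tau(c\B)$. Take $K$ and $d$ large, and combine Lemma \ref{red}, Lemma \ref{prof}(c) and (\ref{proj}). For all $\delta,c>0$ and all $h$ with $\|h\|_R<\infty$ we obtain
\begin{align*}
P\big({\rm dist}(\bar S(n\,\cdot)/x_n,F_\tau(c\B))>\delta\big)&\le e^{-(c^2/2+o(1))r_n^2},\\
P\big(\|\bar S(n\,\cdot)/x_n-F_\tau(h)\|<\delta\big)&\ge e^{-(\|h\|_R^2/2+o(1))r_n^2}.
\end{align*}
The first inequality gives the upper bound for closed sets, and the second gives the lower bound for open sets.

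Assume (b). The paths having a jump of size at least $\eps$ form a closed set, on which the rate function is infinite. Hence $r_n^{-2}\log P(\max_{j\le n}|Y_j|>\eps x_n)\to-\infty$. Lemma \ref{BC}(a) now gives (a). \qed

\subsection{Proof of Theorem \ref{T2}}\label{s32}

We prove a version with explicit probability bounds, since Section \ref{s33} needs windows of random length in a random location.

\begin{lem}\label{fill}
Let $(n,r)$ run through an admissible sequence, put $\Theta=e^{r^2/2}$, and let $\delta>0$. There are $\eps>0$ and $c\in(0,1)$ with the following property. Call $t\in[0,n\Theta^{1+c}]$ regular if $\max_{j\le t+2n}|Y_j|\le\eps x$. Eventually, outside an event of probability at most $\Theta^{-c}$:
\begin{itemize}
\item[{\rm (a)}] ${\rm dist}(\Delta_{t,n}/x,\K_\tau)\le\delta$ for every regular $t$;
\item[{\rm (b)}] for every $g\in\K_\tau$, every interval of regular points of length $n\Theta^{1-c}$ contains a point $t$ with $\|\Delta_{t,n}/x-g\|\le\delta$.
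\end{itemize}
\end{lem}

\proof Again a fixed multiple of $\delta$ suffices. Take $\eps$ and $d$ from Lemma \ref{red} with $K=2$, and with $d$ so large that the supremum in (\ref{proj}) over $2\B$ is at most $\delta$. For an integer $t$, let $V_t$ be the vector $V$ formed from $X_{t+1},\dots,X_{t+n}$. We shall use $O(\Theta^{1+c})$ nonrandom values of $t$. Outside an event of probability $O(\Theta^{-2})$, each of them satisfies
\begin{equation}\label{win}
\|\Delta_{t,n}/x-F_\tau(V_t/r)\|\le\delta\quad\mbox{or}\quad\max_{t<j\le t+n}|Y_j|>\eps x .
\end{equation}

(a) Choose $\delta_1\in(0,1/4)$ so small that $F_\tau((1+\delta_1)\B)$ lies within $\delta$ of $\K_\tau$, and that the functions in $\K_\tau$ oscillate by at most $\delta$ on intervals of length $\delta_1$. Consider the grid of multiples of $[\delta_1n]$ up to $n\Theta^{1+c}+n$. By Lemma \ref{prof}(c), $V_t/r\in(1+\delta_1)\Pi_d\B$ at all grid points, outside an event of probability $O(\Theta^{c-2\delta_1})$. By (\ref{win}), every grid window without a large summand then gives a path within $3\delta$ of $\K_\tau$.

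Let $t$ be regular, and let $t_0$ be the last grid point not exceeding $t$. Then $\Delta_{t,n}(s)-\Delta_{t_0,n}(s)$ is the difference of two increments of $\bar S$, of length at most $\delta_1n$, that start in $[t_0,t_0+n]$. Each lies in a grid window that ends by time $t+2n$, and so is at most $7\delta x$. This proves (a).

(b) Choose $\zeta>0$ and finitely many $h$ with $\|h\|_R^2\le1-4\zeta$ such that the $F_\tau(h)$ form a $\delta$-net of $\K_\tau$. Fix one of them. Let $t_i=in\lceil\Theta^\zeta\rceil$, and let $A_i$ be the event $\|F_\tau(V_{t_i}/r)-F_\tau(\Pi_dh)\|<\delta$. By Lemma \ref{prof}(c), $\pi:=P(A_i)\ge\Theta^{-1+3\zeta}$ eventually.

For $i\ne j$ the cross-covariances of $V_{t_i}$ and $V_{t_j}$ are $O(\Theta^{-\alpha\zeta})$, while their own covariance has a nondegenerate limit. So (\ref{dec}) applies to the pair with $\Lambda=1+C\Theta^{-\alpha\zeta}$, and
$$
P(A_i\cap A_j)\le\pi^2(1+C\Theta^{-\alpha\zeta}\log\Theta).
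$$
For $c<\zeta/2$, an interval of length $n\Theta^{1-c}/2$ contains at least $\Theta^{1-2\zeta}$ points $t_i$. By Chebyshev's inequality, the probability that none of their events $A_i$ occurs is $O(\Theta^{-\alpha\zeta}\log\Theta)$. Apply this to each $h$ and to $O(\Theta^{2c})$ consecutive such intervals covering $[0,n\Theta^{1+c}]$. Then (b) follows from (\ref{win}). For $c<\min(\delta_1/2,\alpha\zeta/4)$ the excluded events have total probability at most $\Theta^{-c}$. \qed

For $a\le n$ we have $\Delta_{t,a}(s)=\Delta_{t,n}(sa/n)$, and $\K_\tau$ is bounded and equicontinuous. So conclusions (a) and (b) persist, with $2\delta$ in place of $\delta$, when $\Delta_{t,n}/x$ is replaced by $\Delta_{t,a}/x(a,r')$, provided $a\le n$ and the ratios $a/n$ and $r'/r$ are close enough to $1$.

\medskip\noindent{\bf Proof of Theorem \ref{T2}.}
In regime (L), $x_T$ is asymptotic to a multiple of $(\log T)^{1/\alpha}$, so (\ref{series}) is equivalent to (iii). In regime (M), $x_T$ increases to infinity and $x_T/T$ decreases. In both regimes, (\ref{series}) and the Borel--Cantelli lemma give
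\begin{equation}\label{maxY}
\max_{j\le CT}|Y_j|=o(x_T)\quad\mbox{a.s., for every }C .
\end{equation}

Assume (\ref{series}) and fix $\delta>0$. Let $T_k=\lceil\omega^k\rceil$ with $\omega>1$ close to $1$, and $n_k=\lceil a_{T_k}\rceil$. The sequence $(n_k,r_{T_k})$ is admissible. In regime (L) this is Lemma \ref{adm}(a). In regime (M) the terms of (\ref{series}) decrease, so eventually $P(|Y_0|>\eps x_n)\le1/n\le e^{-r_n^2/2}$, and Lemma \ref{adm}(c) applies.

Here $\Theta_k=T_k/a_{T_k}$, and $\sum_k\Theta_k^{-c}<\infty$ because $\log\Theta_k/\log k\to\infty$. So a.s.\ the conclusions of Lemma \ref{fill} hold for all large $k$. Let $T_{k-1}\le T\le T_k$. Then $T_{k-1}/T_k\le a_T/a_{T_k}\le1$ and $r_T/r_{T_k}\to1$. Eventually $n_k\Theta_k^{1-c}\le\lambda T\le n_k\Theta_k^{1+c}$, and all $t\le\lambda T$ are regular by (\ref{maxY}). By the observation following the lemma, the Hausdorff distance in (\ref{cloud}) is eventually at most $2\delta$.

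Conversely, convergence to a subset of $C[0,1]$ forces $\max_{j\le T}|Y_j|=o(x_T)$ a.s., since the $Y_j$ are the jumps of $\bar S$. Lemma \ref{BC}(b), with $B_n$ the sure event, then gives (\ref{series}). \qed

We record a scaling property. By the definition of $\B$, if $h\in\B$ and $0<s\le1$, then $s^{\alpha/2}h(s\,\cdot)$ and $h(1-\cdot)$ belong to $\B$. Hence, for $m\alpha<1$ and $h\in\B$,
\begin{equation}\label{scal}
\Big|\int_0^sh^m(u)\,du\Big|\le\kappa_0,\qquad
\Big|\int_0^suh^m(u)\,du\Big|\le\kappa_1,\qquad
\Big|\int_0^s(s-u)h^m(u)\,du\Big|\le\kappa_1,
\end{equation}
and each bound is attained with $s=1$. Small multiples of the bounded positive function $R1$ belong to $\B$. So $\kappa_0,\kappa_1>0$, and $\K_\tau\ne\{0\}$ by (\ref{Gamma}).

\medskip\noindent{\bf Proof of Corollary \ref{C2}.}
Take $a_T=(\log T)^{1/\alpha}$ and $\lambda=1/2$. Since $\K_\tau\ne\{0\}$, $\bar S$ eventually has an increment of size at least $ca_T$ over an interval in $[0,T]$ of length at most $a_T$. All such increments of $W$ are $O((a_T\log T)^{1/2})=o(a_T)$ a.s.\ \cite[Theorem 1.2.1]{CR}. \qed

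\noindent{\bf Proof of Corollary \ref{C3}.}
The statement for $S$ follows from (\ref{cloud}) and (\ref{scal}). For $N$, put $\nu(t)=N(\mu t)$. By the ergodic theorem $\nu(t)/t\to1$ a.s., and by (\ref{maxY}), $S(\nu(t))=\mu t+o(x_T)$ uniformly in $t\le2T$. Thus, for $t\le2T$ and $u\le3T$,
\begin{equation}\label{inv}
\mu(\nu(t)-u)=\mu t-S(u)-\{\bar S(\nu(t))-\bar S(u)\}+o(x_T).
\end{equation}
We have $x_T=o(a_T)$. By (\ref{cloud}) with $\lambda=3$, the term in braces is $O(x_T)+o(|\nu(t)-u|)$. Hence $\nu(t)-u=t-S(u)/\mu+o(a_T)$ whenever $\mu t-S(u)=O(a_T)$.

Apply this and (\ref{inv}) to the pair $(t+a_Ts,\nu(t))$. Since increments of $\bar S$ over distances $o(a_T)$ are $o(x_T)$, we get
$$
\mu\nu(t+a_Ts)-\mu\nu(t)-\mu a_Ts=-\Delta_{\nu(t),a_T}(s)+o(x_T),\qquad t\le T,\ 0\le s\le1 .
$$
Taking $t=S(u)_+/\mu$ shows that every $u\le T/2$ is within $o(a_T)$ of some $\nu(t)$ with $t\le T$. It remains to use (\ref{cloud}) with $\lambda=3$ and with $\lambda=1/2$. \qed

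\subsection{Proof of Theorem \ref{T3}}\label{s33}

Let $m\alpha<1$ and $M^\circ(n)=\max_{k\le n}|\sum_{j\le k}H_m(X_j)|$. By (\ref{bis}) and (\ref{sums}), $M(n)$ and $M^\circ(n)$ have $L^2(P)$ norms $O(n^H)$. The same inequalities, applied to $G-\mu-J_mH_m/m!$, and the Borel--Cantelli lemma along powers of $2$ give the usual reduction
\begin{equation}\label{old}
M(n)=\frac{|J_m|}{m!}M^\circ(n)+O(n^{H'}\log n)\quad\mbox{a.s.}
\end{equation}
To reach the exact moment condition, we need to know that $M^\circ(n)$ is rarely small, even when one summand is large.

\begin{lem}\label{small}
There is $C$ such that, for all large $n$, all $j$, $|w|\le\log n$ and $1\le\Theta\le\log n$,
$$
P\big(M^\circ(n)\le2(n/\Theta)^H\big)\le C\Theta^{-2},\qquad
P\big(M^\circ(n)\le(n/\Theta)^H\mid X_j=w\big)\le C\Theta^{-2},
$$
and $P(M^\circ(n)\le Cn^H\mid X_j=w)\ge1/2$.
\end{lem}

\proof It suffices to prove the first bound along any sequence with $\Theta\to\infty$. Apply Lemma \ref{red} to $G=H_m$, with window $n'=[n/\Theta]$, $r^2=\log\Theta$ and $K=3$. This is allowed by Lemma \ref{adm}(b). Take $h$ with $\int_0^1h^m>0$ and $\|h\|_R^2<\alpha/2$, and take $\delta$ small and $d$ large.

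Consider $k=\lceil\Theta^{\alpha/2}\rceil$ windows of length $n'$, starting at $0,[n/k],2[n/k],\dots$. By Lemma \ref{prof}(c), each of their vectors $V_t/r$ falls in a fixed small neighbourhood of $\Pi_dh$ with probability at least $\Theta^{-\alpha/4}$. The cross-covariances of one vector $V_t$ with all the others add up to $O(k\Theta^{-\alpha})=o(1)$ in modulus. By (\ref{dec}) with $\Lambda=2$, the probability that none falls there is at most $\exp(-\Theta^{\alpha/4}/2)$.

The approximation of Lemma \ref{red} fails in some window with probability at most $k\Theta^{-3}+O(1/n)$, since $H_m(X_0)$ has all moments. Outside these events, the sum over some window is at least $c\,x(n',r)$, which exceeds $4(n/\Theta)^H$ eventually. This proves the first bound.

The sequence $X_i^w=X_i+\rho_{i-j}(w-X_j)$ has the conditional law of $X$ given $X_j=w$, and
$$
H_m(X^w_i)-H_m(X_i)=\sum_{l=1}^m\binom ml(w-X_j)^l\rho_{i-j}^lH_{m-l}(X_i).
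$$
For an interval $I$ and $1\le l\le m$,
$$
\E\Big(\sum_{i\in I}\rho^l_{i-j}H_{m-l}(X_i)\Big)^2\le C\sum_{i\in I}|\rho_{i-j}|\sum_{i'\in I}\big(|\rho_{i'-j}|^m+|\rho_{i-i'}|^m\big)\le C|I|^{2H'} .
$$
By (\ref{bis}) and the Cauchy--Schwarz inequality, replacing $X$ by $X^w$ changes $M^\circ(n)$ by $O(n^{H'}(\log n)^m)$ in $L^1(P)$. The two conditional bounds now follow from Markov's inequality. \qed

\noindent{\bf Proof of Theorem \ref{T3}.}
Put $\ell_n=n^{H^2}(\log n)^{m/2}$. Condition (iv) is equivalent to $\sum_nP(|Y_0|>\eps\ell_n)<\infty$, for one or for all $\eps>0$. We assume (i) and (iv) in Steps 1--4.

\medskip\noindent{\it Step 1. The size of $M(T)$ and of the summands.}
Let $n$ run through the powers of $2$. By Lemma \ref{small}, a.s.\ $M^\circ(n)>(n/\log n)^H$ eventually. By (\ref{old}), $M(n)/M^\circ(n)\to|J_m|/m!$. Together with Chebyshev's inequality this gives, a.s.\ for large $T$,
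\begin{equation}\label{MT}
T^H(\log T)^{-2}\le M(T)\le T^H\log T .
\end{equation}

Let $l(n)$ be the least integer $l\ge0$ with $M^\circ(n)>(n/2^l)^H$. Eventually $2^{l(n)-1}<\log n$, and $M^\circ(n)^H(\log n)^{m/2}\ge\ell_{n/2^{l(n)}}$. For $2^{l-1}<\log n$, condition on each $X_j$ in turn and use Lemma \ref{small}. This gives
$$
P\Big(l(n)=l,\ \max_{j\le6n}|Y_j|>\eps\ell_{n/2^l},\ \max_{j\le6n}|X_j|\le\log n\Big)\le Cn4^{-l}P(|Y_0|>\eps\ell_{n/2^l}).
$$
The sum over $n$ and $l$ is at most $C\sum_l2^{-l}\sum_k2^kP(|Y_0|>\eps\ell_{2^k})$, which is finite by (iv). Also, a.s.\ $\max_{j\le6n}|X_j|\le\log n$ eventually. Writing
$$
a=M(T)/\mu,\qquad x=x\big(a,(m\alpha\log T)^{1/2}\big)=(m\alpha L\log T)^{m/2}a^H,
$$
we conclude that
\begin{equation}\label{jump}
\max_{j\le3T}|Y_j|=o(x)\quad\mbox{and}\quad x=o(a)\quad\mbox{a.s.}
\end{equation}

\medskip\noindent{\it Step 2. Increments over the random window $a$.}
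Fix $\delta>0$, and $\omega>1$ close to $1$. For each power $n$ of $2$, take $r^2=m\alpha\log n$ and all windows $n'=\lceil\omega^i\rceil$ between $n^H(\log n)^{-3}$ and $n^H(\log n)^2$. There are $O(\log\log n)$ of them. By Lemma \ref{adm}(b), all these pairs $(n',r)$ together form one admissible sequence, with $\tau=0$. Here $\Theta=n^{1-H}$ and $n'\Theta=n^{1+o(1)}$, so the exceptional probabilities of Lemma \ref{fill} are summable.

For $n\le T<2n$, use the smallest window $n'\ge a$, which is available by (\ref{MT}). All $t\le2T$ are regular by (\ref{jump}). Hence there is $c\in(0,1-H)$ such that, a.s.\ for large $T$:
\begin{itemize}
\item[(A)] ${\rm dist}(\Delta_{t,a}/x,\K_0)\le2\delta$ for all $t\le2T$;
\item[(B)] for every $g\in\K_0$, every subinterval of $[0,T]$ of length $T^{1-c}$ contains a point $u$ with $\|\Delta_{u,a}/x-g\|\le2\delta$.
\end{itemize}
As $\delta$ is arbitrary, (A) shows that increments of $\bar S$ within $[0,2T]$ are $O(x)$ over distances $O(a)$, and $o(x)$ over distances $o(a)$.

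\medskip\noindent{\it Step 3. Upper bounds.}
Let $t\le T$ and $\nu=N(\mu t)$. For $0\le s<t-a$ we have $S(s)\le\mu s+M(T)<\mu t$, while $S(t+2a)\ge\mu t+\mu a-O(x)>\mu t$. So $|\nu-t|\le2a$. The overshoot $S(\nu)-\mu t$ is $o(x)$ by (\ref{jump}). Therefore, uniformly in $t\le T$,
\begin{equation}\label{Q}
Q(t)=\bar S(t)-\bar S(\nu)+o(x)=O(x),\qquad \nu=t-\frac{\bar S(t)-Q(t)}\mu=t-\frac{\bar S(t)}\mu+o(a).
\end{equation}
In particular $|\nu-t|\le a+o(a)$. Apply (A) to the window starting at $\min(t,\nu)$, and use (\ref{scal}). This gives $|Q(t)|\le(|J_m|\kappa_0/m!+o(1))x$, which is the upper bound in (\ref{kiefer}).

Under (ii), $\int_0^{\mu t}N(y)\,dy=\int_0^\nu(\mu t-S(s))\,ds$, so that $Z(t)=\mu\int_\nu^t(S(s)-\mu t)\,ds$. Since $\mu(t-\nu)=\bar S(t)-Q(t)$, this is the identity of \cite{CCRS},
\begin{equation}\label{Z}
Z(t)-\tfrac12\bar S^2(t)=\mu\int_\nu^t\big(\bar S(s)-\bar S(t)\big)\,ds-\tfrac12Q^2(t).
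\end{equation}
The last term is $O(x^2)=o(ax)$. By (A) and (\ref{scal}), the integral is at most $(|J_m|\kappa_1/m!+o(1))ax$ in modulus. This is the upper bound in (\ref{vervaat}).

\medskip\noindent{\it Step 4. Lower bounds.}
By (\ref{bis}), the largest oscillation of $\bar S$ over subintervals of $[0,2T]$ of length $6T^{1-c}$ has $L^2(P)$ norm $O(T^{c/2}T^{(1-c)H})=O(T^{H-c(H-1/2)})$. Use the Borel--Cantelli lemma along powers of $2$, and (\ref{MT}). It follows that a.s.\ there is an interval $I\subset[0,T]$ of length $3T^{1-c}$ on which $\bar S(t)=\pm(1+o(1))\mu a$, with a fixed sign.

Let $h\in\B$. By (B), there is $u$ in the middle third of $I$ with $\|\Delta_{u,a}/x-F_0(h)\|\le2\delta$. Since $a=o(T^{1-c})$, we also have $u+a\in I$. If the sign is negative, take $t=u$; then $\nu=u+a+o(a)$ by (\ref{Q}). If the sign is positive, take $t=u+a$; then $\nu=u+o(a)$. In both cases
$$
|Q(t)|=|\Delta_{u,a}(1)|+o(x)\ge\Big(\frac{|J_m|}{m!}\Big|\int_0^1h^m(s)\,ds\Big|-2\delta-o(1)\Big)x .
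$$
Likewise, up to an error $(4\delta+o(1))ax$, the integral in (\ref{Z}) equals
$$
-ax\frac{J_m}{m!}\int_0^1(1-s)h^m(s)\,ds\qquad\mbox{or}\qquad-ax\frac{J_m}{m!}\int_0^1sh^m(s)\,ds,
$$
respectively. Choose $h$ to attain the relevant bound in (\ref{scal}), and let $\delta\to0$. This proves (\ref{kiefer}) and (\ref{vervaat}).

\medskip\noindent{\it Step 5. Necessity.}
Suppose that (ii) holds and (iv) fails. There are $\lambda_n\uparrow\infty$ with $\sum_nP(Y_0>\lambda_n\ell_n)=\infty$. By Lemma \ref{small}, we may apply Lemma \ref{BC}(b) with $B_n=\{M^\circ(n)\le Cn^H\}$. In view of (\ref{old}), with positive probability there are infinitely many $n$ with $Y_n>\lambda_n\ell_n$ and $M(n)\le C'n^H$. Since $N$ is nondecreasing, $Q(n)-Q(n-)\ge Y_n$. So $\sup_{t\le n}|Q(t)|\ge\lambda_n\ell_n/2$ for these $n$, and the ratio in (\ref{kiefer}) tends to infinity along them. \qed

\end{document}
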